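\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{mechanism}{Mechanism}

\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title{Characterization of Hyperplanes That Force Dictatorship for Deterministic Unanimous Strategyproof Facility Location in $L_p$ Space, $1<p<\infty$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether strategyproof mechanisms for locating a single facility in $L_p$ space survive when all locations must satisfy a linear constraint, such as a budget. Mechanisms are deterministic and unanimous, there are $n\ge2$ agents, and $1<p<\infty$ with $p\ne2$. Continuity, translation invariance, and efficiency are not assumed.

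On a hyperplane $c_1x_1+\cdots+c_mx_m=b$ with $m\ge4$, we show that a nondictatorial strategyproof mechanism exists if and only if some $c_j$ is zero or two of the $c_j$ have the same absolute value. For example, the constraint $x_1+2x_2+3x_3+4x_4=1$ forces dictatorship. If $m\ge5$ and no $c_j$ is zero, there is no anonymous strategyproof mechanism, even when all coefficients are equal. Both bounds on $m$ are sharp.

For several constraints, we show that almost every $d$-dimensional subspace of $\R^m$ forces dictatorship whenever $3\le d<m$. All of these impossibility results also hold on convex subsets of full relative dimension, such as budget simplices.
\end{abstract}

\section{Introduction}

Distance-based preferences are a standard way around the impossibility theorems of social choice. When each agent wants a facility close to her own location, the median is strategyproof on the line \cite{Moulin}, and the coordinatewise median is strategyproof in $\R^m$ under every $L_p$ norm. In many applications, however, the coordinates cannot be chosen independently. If $x_j$ is the amount of a public good with price $c_j$, then proposals and outcomes satisfy a budget equation $c\cdot x=b$, which the coordinatewise median generally violates.

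Earlier work offers two kinds of guidance. For a fixed norm, it describes nondictatorial mechanisms. Kim and Roush characterize the continuous anonymous ones in the Euclidean plane \cite{KR}, and Peters et al.\ treat strictly convex planar norms \cite{PSS}. Gershkov et al.\ determine the bases of a normed space in which the median is strategyproof \cite{GMS}. Jia characterizes the anonymous, unanimous, translation-invariant mechanisms with bounded individual influence in every Euclidean dimension \cite{Jia}. Closest to our setting, Lin derives two necessary equations for the output of a translation-invariant two-agent mechanism in $L_p$ space \cite{Lin}.

The second kind consists of dictatorship theorems, which use stronger incentive requirements. Zhou allows all quadratic preferences, so agents also differ in how they measure distance \cite{Zhou}. Tang et al.\ fix one strictly convex norm but require group-strategyproofness \cite{TYZ}.

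We keep one $L_p$ norm and individual deviations, and ask whether anything other than dictatorship remains after a linear constraint is imposed. If $p=2$, or if the feasible affine subspace has dimension at most two, a median in a suitable basis still works \cite{PSS,GMS}. In the other cases Lin's equations do not decide the matter, because they have nontrivial solutions in every plane.

\paragraph{Our Contributions.}
Our results concern deterministic unanimous strategyproof mechanisms, any number $n\ge2$ of agents, and $1<p<\infty$ with $p\ne2$. For one constraint we give a complete answer. A hyperplane in $\R^m$, $m\ge4$, admits a nondictatorial mechanism exactly when one coefficient vanishes or two coefficients agree in absolute value (Theorem~\ref{thm:main}). Equal coefficients do not restore fairness: if $m\ge5$ and all coefficients are nonzero, no mechanism is anonymous (Theorem~\ref{thm:anon}). In particular, this applies to dividing a unit budget among five or more projects. For several constraints, almost every subspace of dimension $3\le d<m$ forces dictatorship (Theorem~\ref{thm:generic}).

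The proofs have two common ingredients. First, the class studied by Lin decides the general existence question: a subspace that admits any nondictatorial mechanism admits a translation-invariant one for two agents (Theorem~\ref{thm:reduction}). Second, the derivative of such a mechanism is self-adjoint for two different quadratic forms, one for each agent. This adds second-order equations to Lin's conditions, and on a hyperplane they can be analyzed exactly.

\paragraph{Additional Related Work.}
Barber\`a et al.\ study constrained ranges when all multidimensional single-peaked preferences are allowed \cite{BMS}. On the budget simplex, Freeman et al.\ construct anonymous strategyproof mechanisms for $L_1$ distance \cite{FPPV}. For strictly convex norms, recent results on the simplex involve efficiency or proportionality; see \cite[Section~3.3]{Loop}. We impose neither. The pairs of cones that we study are analogues of Moreau's decomposition \cite{Moreau}. N\'emeth and N\'emeth investigate such decompositions beyond the Euclidean norm, where the complement of a metric projection need not be a metric projection \cite{NN}. Strategyproofness requires both maps to be metric projections.

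\section{Preliminaries}

\paragraph{Model.}
Fix $1<p<\infty$ and let $\|\cdot\|$ be the $L_p$ norm on $\R^m$. The feasible set is a convex set $C\subseteq\R^m$. Its \emph{direction space} is $E=\spn(C-C)$, of dimension $d\ge2$. After a translation we may assume $C\subseteq E$. Interior, boundary, and Lebesgue measure are taken in $E$. A mechanism on $C$ for $n\ge2$ agents is a map $f:C^n\to C$, and a profile is written $\bm A=(A_1,\ldots,A_n)$.

\begin{definition}[Strategyproofness]
We call $f$ strategyproof if $\|A_i-f(\bm A)\|\le\|A_i-f(A_i',\bm A_{-i})\|$ for all $\bm A$, $i$, and $A_i'\in C$.
\end{definition}

\begin{definition}[Unanimity, Anonymity, and Dictatorship]
We call $f$ unanimous if $f(A,\ldots,A)=A$ for all $A\in C$, anonymous if permuting the reports never changes the output, and dictatorial if it always returns the report of one fixed agent. The set $C$ \emph{forces dictatorship} if, for every $n\ge2$, every unanimous strategyproof mechanism on $C$ is dictatorial.
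\end{definition}

\paragraph{Geometric Notation.}
Put $s=p-2$ and $q=p-1$. Products, quotients, and powers of vectors are coordinatewise, with the convention $|0|^s=0$. The standard unit vectors are $e_j$. The gradient of $\|x\|^p/p$ is $J(x)=|x|^sx$, and strict convexity gives
\begin{equation}\label{eq:strict}
\|x-y\|^p>\|x\|^p-p\,J(x)\cdot y\qquad(y\ne0).
\end{equation}
The map $x\mapsto J(x)|_E$ is a homeomorphism from $E$ onto its dual. In particular, the hyperplane $E\cap J(x)^\perp$ determines a nonzero $x\in E$ up to a scalar.

The following facts are standard; the second is the segment property of \cite{Lin}.

\begin{lemma}\label{lem:basic}
Let $f$ be strategyproof. An agent who can obtain $W$ obtains it by reporting $W$. Moving a report along the segment toward the output does not change the output. Merging several agents into one preserves strategyproofness.
\end{lemma}

\begin{proof}
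In the first situation, an agent at $W$ can achieve cost zero. For the second, let the reports $A$ and $A'\in[A,W]$, $A'\ne A$, give outputs $W$ and $W'$. Then
\[
\|A-W\|\le\|A-W'\|\le\|A-A'\|+\|A'-W'\|\le\|A-A'\|+\|A'-W\|=\|A-W\|,
\]
and equality throughout forces $W'=W$ by strict convexity. For the third, change the merged reports one at a time.
\end{proof}

\section{Necessary Conditions on a Subspace}

We first pass from arbitrary mechanisms to pairs of cones, and then derive equations that these cones must satisfy.

\subsection{Reduction to Two Agents}

Inductions of the following kind are well known; see \cite{ACS,TYZ}.

\begin{lemma}\label{lem:two}
If every unanimous strategyproof two-agent mechanism on $C$ is dictatorial, then $C$ forces dictatorship.
\end{lemma}

\begin{proof}
Let $n\ge3$. By induction, $f(A,A,A_3,\ldots,A_n)$ has a dictator. Suppose it is an agent $k\ge3$. Replacing the first two reports of any profile by its output preserves that output, so $f(\bm A)=A_k$.

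Otherwise, each choice of $A_3,\ldots,A_n$ leaves a unanimous mechanism for agents 1 and 2, which has a dictator. Suppose this dictator changes from 1 to 2 when $A_k$ is replaced by $A_k'$. With $A_2=A_k\ne A_1$, agent $k$ gains by reporting $A_k'$. Hence the dictator never changes.
\end{proof}

\subsection{Reduction to a Pair of Cones}

\begin{definition}[Splitting]
A splitting of $E$ is a pair of sets $S,T\subseteq E$, each closed under multiplication by nonnegative scalars, such that every $x\in E$ is the sum of a nearest point $u$ of $S$ to $x$ and a nearest point $v$ of $T$ to $x$. It is nontrivial if $S\ne\{0\}$ and $T\ne\{0\}$.
\end{definition}

The definition is symmetric in $S$ and $T$. The equations and the convexity argument in the next lemma are those of \cite[Theorem~3 and Proposition~1]{Lin}, carried over to a subspace.

\begin{lemma}\label{lem:cones}
In a splitting, $S$ and $T$ are closed convex cones, and $u=u(x)$ and $v=v(x)$ are unique and continuous in $x$. They satisfy
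\begin{equation}\label{eq:lin}
J(v)\cdot u=J(u)\cdot v=0.
\end{equation}
Moreover:
\begin{enumerate}
\item[(i)] $S=\{y\in E:J(z)\cdot y\le0\ \forall z\in T\}=\{y\in E:J(y)\cdot z\le0\ \forall z\in T\}$.
\item[(ii)] For $y\in S$ and $z\in T$, the conditions $u(y+z)=y$, $J(z)\cdot y=0$, and $J(y)\cdot z=0$ are equivalent.
\item[(iii)] For $U=S\cap(-S)$ and $V=\spn T$, we have $E=U\oplus V$, $J(U)\perp V$, and $J(T)\perp U$.
\end{enumerate}
\end{lemma}

\begin{proof}
The functions $\|x-tu\|^p$ and $\|x-tv\|^p$ of $t>0$ are minimized at $t=1$, which gives \eqref{eq:lin}. A point $z\in T$ decomposes as $0+z$. Thus $0$ is nearest to $z$ in $S$, and $J(z)\cdot y\le0$ for all $y\in S$. Conversely, if $J(z)\cdot x\le0$ for all $z\in T$, then $0\ge J(v)\cdot(u+v)=\|v\|^p$, so $x\in S$. This proves the first formula in (i). Hence $S$, and likewise $T$, is closed and convex, and nearest points are unique and continuous.

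The second formula in (i) says that $y\in S$ exactly when $v(y)=0$. Part (ii) follows from \eqref{eq:strict}, \eqref{eq:lin}, and (i). By (i), $U=\{y\in E:J(y)\perp V\}$ and $J(T)\perp U$. Thus $U\cap V=\{0\}$, and subtracting from any $x$ its nearest point in $V$ leaves a vector of $U$.
\end{proof}

Now let $f$ be a unanimous strategyproof two-agent mechanism on $C$. Its option sets are $O_1(B)=f(C,B)$ and $O_2(A)=f(A,C)$. Each agent receives a nearest point of her option set, so these sets are closed in $C$. Define the cones
\[
N_i(W)=\{x\in E:J(x)\cdot(Z-W)\le0\text{ for all }Z\in O_i(W)\}.
\]

\begin{lemma}\label{lem:options}
The set $O_i(W)$ is star-shaped about $W$. For $A,W\in C$,
\begin{equation}\label{eq:normal}
f(A,W)=W\iff A-W\in N_1(W),\qquad f(W,A)=W\iff A-W\in N_2(W).
\end{equation}
Each map $W\mapsto N_i(W)$ has closed graph over the interior of $C$.
\end{lemma}

\begin{proof}
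Let $W=f(A,B)$. For $A'\in[A,W]$ we have $f(A',B)=W$, while agent 2 could obtain $A'$. Hence $\|B-W\|\le\|B-A'\|$, and so $J(B-W)\cdot(A-W)\le0$. The locally Lipschitz function $\rho=\dist(\cdot,O_2(A))^p/p$ is at most $\|\cdot-W\|^p/p$, with equality at $B$. If it is differentiable at $B$, its derivative in the direction $B-A$ is therefore
\[
J(B-W)\cdot(B-A)\ge\|B-W\|^p\ge0.
\]
By Rademacher's and Fubini's theorems, $\rho$ is nondecreasing on almost every segment in $C$ starting at $A$, and by continuity on all of them. Its zero set $O_2(A)$ is thus star-shaped. The same holds for $O_1$.

If $W$ is a nearest point of $O_1(W)$ to $A$, star-shapedness gives $A-W\in N_1(W)$. In turn, this inclusion makes $W$ the unique nearest point, by \eqref{eq:strict}. This proves \eqref{eq:normal}.

Finally, let $W_k\to W$ in the interior and let $x_k\in N_1(W_k)$ tend to $x$. After scaling, $A_k=W_k+x_k$ and $A=W+x$ lie in $C$ for large $k$. Since $W_k\in O_2(A_k)$, we have $\|W-f(A_k,W)\|\le\|W-W_k\|\to0$. Therefore
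\[
\dist(A,O_1(W))=\lim_k\|A_k-f(A_k,W)\|=\|A-W\|,
\]
and $x\in N_1(W)$ by the preceding paragraph.
\end{proof}

\begin{proposition}\label{prop:blowup}
After a suitable interior point of $C$ is moved to the origin, $S=-N_1(0)$ and $T=N_2(0)$ form a splitting, and
\begin{equation}\label{eq:limit}
\lim_{r\downarrow0}f(rA,rW)/r=W\qquad\text{whenever }W-A\in S.
\end{equation}
If $f$ is not dictatorial, the splitting can be taken to be nontrivial.
\end{proposition}

\begin{proof}
The functions $W\mapsto\dist(x,N_i(W))$ are lower semicontinuous by Lemma~\ref{lem:options}. By Baire's theorem, there is a dense set of interior points at which they are continuous for all $x$ in a countable dense set, and hence for all $x$. Take any such point as the origin.

Let $W-A\in S$, and choose $x_r\in N_1(rW)$ with $x_r\to A-W$. The points $Z_r=f(rA,rW)/r$ satisfy $J(x_r)\cdot(Z_r-W)\le0$ and $\|A-Z_r\|\le\|A-W\|$. By \eqref{eq:strict}, their only limit point is $W$. This proves \eqref{eq:limit}. Symmetrically, $f(rW,rB)/r\to W$ whenever $B-W\in T$.

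Given $x\in E$, put $W_r=f(0,rx)$ and let $u$ be a limit point of the bounded family $W_r/r$. By \eqref{eq:normal}, $-W_r\in N_1(W_r)$ and $rx-W_r\in N_2(W_r)$. The graphs are closed, so $u\in S$ and $x-u\in T$. For $y\in S$, agent 2 could report $ry$, which gives $\|x-u\|\le\|x-y\|$ in the limit. For $z\in T$, agent 1 could report $r(x-z)$, which gives $\|u\|\le\|x-z\|$. Thus $(S,T)$ is a splitting.

Suppose $f$ is not dictatorial. The sets $D_i=\bigcap_{B\in C}O_i(B)$ are closed in $C$ and different from $C$. If $A\in D_1$ and $B\in D_2$, then $A=f(A,B)=B$. Hence $D_1\cup D_2\ne C$, and we can choose the origin outside this union. Then $f(0,W)=W$ for some $W\ne0$. For small $\delta>0$, \eqref{eq:normal} gives $W\in O_2(-\delta W)$, and star-shapedness gives $0\in O_2(-\delta W)$. So $-\delta W\in N_1(0)$. Similarly $N_2(0)\ne\{0\}$.
\end{proof}

\begin{theorem}\label{thm:reduction}
Let $1<p<\infty$. If $E$ has no nontrivial splitting, then every convex set with direction space $E$ forces dictatorship. If $E$ has one, then $f(A,B)=A+u(B-A)$ is a nondictatorial, unanimous, translation-invariant strategyproof mechanism on $E$.
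\end{theorem}

\begin{proof}
The first claim combines Lemma~\ref{lem:two} and Proposition~\ref{prop:blowup}. For the second, the output is nearest to $B$ in the option set $A+S$, and nearest to $A$ in the option set $B-T$. Neither set is a single point.
\end{proof}

\subsection{Second-Order Equations}

Fix a nontrivial splitting, and assume that no coordinate vanishes identically on $E$. For two points $x=u+v$ and $x'=u'+v'$, Lemma~\ref{lem:cones} gives $(J(v)-J(v'))\cdot(u-u')\ge0$, that is,
\[
(J(v)-J(v'))\cdot(v-v')\le(J(v)-J(v'))\cdot(x-x').
\]
The scalar function $J$ is smooth with positive derivative away from zero. Hence $v$ and $u$ are locally Lipschitz on each set where their supports are constant. Intersecting these sets with open balls, we cover $E$ by countably many Borel \emph{pieces} on which $u$ is Lipschitz. Almost every point of a piece is a density point at which a Lipschitz extension of $u$ has a derivative $L:E\to E$.

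We use the following consequence repeatedly. Suppose an identity that is smooth in the nonzero coordinates of $u,v$ holds on a measurable subset of a piece. Then, at almost every point of that subset, it can be differentiated in any direction $\xi\in E$, with $\dot u=L\xi$ and $\dot v=\xi-L\xi$.

Write $\langle\xi,\eta\rangle_y=\sum_j|y_j|^s\xi_j\eta_j$. Call two vectors \emph{doubly orthogonal} if they are orthogonal for both $\langle\cdot,\cdot\rangle_u$ and $\langle\cdot,\cdot\rangle_v$. Equations \eqref{eq:lin} say that $u$ and $v$ are doubly orthogonal. The next lemma extends this to a decomposition of the whole space.

\begin{lemma}\label{lem:derivative}
For almost every $x$, the map $L$ is diagonalizable and its eigenspaces are pairwise doubly orthogonal. Moreover, $Lu=u$, $Lv=0$, and the ranges of $L$ and $\Id-L$ are supported in $\supp u$ and $\supp v$, respectively.
\end{lemma}

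\begin{proof}
The convex function $\dist(x,T)^p/p$ has gradient $J(u(x))|_E$. By Alexandrov's theorem, the gradient of a differentiable convex function has a symmetric derivative almost everywhere \cite[Chapter~13]{RW}. Here that derivative is $q\langle L\xi,\eta\rangle_u$. The same argument for $\dist(x,S)^p/p$ shows that $\langle(\Id-L)\xi,\eta\rangle_v$ is symmetric. So $L$ is self-adjoint for both forms. Their sum is positive definite when $x$ has full support, which gives the first claim. The rest follows from $u(x+tu+t'v)=(1+t)u$ for small $t,t'$ and the constancy of supports on a piece.
\end{proof}

Call $x$ \emph{regular} if it has full support, the conclusions of Lemma~\ref{lem:derivative} hold, $u\ne0$, and $\ker(\Id-L)=\R u$. At such a point $v\ne0$, since $\Id-L\ne0$.

\begin{lemma}\label{lem:regular}
Regular points have the following properties.
\begin{enumerate}
\item[(i)] The range of $\Id-L$ is $E\cap J(u)^\perp$, and
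\begin{equation}\label{eq:theta}
\theta:=(|v|^s-\nu|u|^s)\,u\ \perp\ E,\qquad\text{where }\nu=\langle u,u\rangle_v/\|u\|^p.
\end{equation}
\item[(ii)] Fix a hyperplane $H$ of $E$. At almost every regular point with $v\in H$, the vector $u$ lies on a line determined by $H$, and $\ker L=H$.
\item[(iii)] Suppose $\dim T\ge d-1$. After any null set of points is discarded, the vectors $v(x)$ with $x$ regular are still dense in $\partial T$.
\end{enumerate}
\end{lemma}

\begin{proof}
The range of $\Id-L$ is the sum of the eigenspaces other than $\R u$. It has dimension $d-1$ and is doubly orthogonal to $u$. Since also $\theta\cdot u=0$, we obtain (i).

For (ii), differentiating $v\in H$ gives $E\cap J(u)^\perp=H$, which determines $\R u$. Differentiating this fact shows that $L$ has rank one. Hence its kernel is the range of $\Id-L$.

For (iii), let $G$ consist of the points with $u\ne0$ that are discarded or not regular. Almost everywhere on $G$, the derivative of $v$ has rank at most $d-2$. Let $\Sigma$ be a nonempty relatively open subset of $\partial T$. Since $T\ne E$ is convex of dimension at least $d-1$, some linear map $\pi:E\to\R^{d-1}$ sends $\Sigma$ to a set with nonempty interior. By the coarea formula on each piece, almost every fiber of $\pi\circ v$ meets $G$ in a set of length zero. Choose $z\in\Sigma$ such that the fiber over $\pi(z)$ has this property.

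By Lemma~\ref{lem:cones}(i) and compactness, the boundary point $z$ satisfies $J(y)\cdot z=0$ for some unit vector $y\in S$. By Lemma~\ref{lem:cones}(ii), $v(z+ty)=z$ for all $t>0$. This ray lies in the fiber, so it contains a point outside $G$.
\end{proof}

\section{Characterizations under One Constraint}

Throughout this section, $p\ne2$, $m\ge4$, and $E=c^\perp$. In the lemmas we assume that all $c_j$ are nonzero. Changing the signs of coordinates, we then take $c_j>0$. We fix a nontrivial splitting $(S,T)$.

We will need one elementary observation. Let $J(y)\cdot z=J(z)\cdot y=0$, where $\supp y=\{i,j\}$ and $(z_i,z_j)\ne0$. Then $z_iz_j\ne0$, and the ratios $\alpha=|y_i/y_j|$ and $\beta=|z_i/z_j|$ satisfy $\alpha^q\beta=\alpha\beta^q=1$. Since $q\ne1$,
\begin{equation}\label{eq:pair}
|y_i|=|y_j|\quad\text{and}\quad|z_i|=|z_j|.
\end{equation}
If $y\in E$, it follows that $c_i=c_j$.

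\subsection{Cones of Low Dimension}

\begin{lemma}\label{lem:low}
If $\dim T\le d-2$, then two coefficients are equal.
\end{lemma}

\begin{proof}
Take $U,V$ from Lemma~\ref{lem:cones}(iii), and put $a=\dim U\ge2$. Group the coordinates that do not vanish on $U$ into classes $I_1,\ldots,I_k$ of coordinates proportional on $U$. Then each $u\in U$ equals $\sum_i\ell_i(u)z^i$, where $\supp z^i=I_i$ and the linear forms $\ell_i$ are pairwise nonproportional and span the dual of $U$. The vectors $J(u)=\sum_iJ(\ell_i(u))J(z^i)$ lie in $V^\perp$, which has dimension $a+1$. So the functions $J\circ\ell_i$ span a space of dimension at most $a+1$.

This dimension is at least $\min\{k,a+2\}$. If $p$ is not an even integer, the functions are independent, since only $J\circ\ell_i$ fails to be $C^\infty$ near a general point of $\ker\ell_i$. If $p$ is even, they are the powers $\ell_i^q$ with $q\ge3$. Their rank is the Hilbert function of $k$ distinct projective points in degree $q$, which equals $a$ in degree one and increases strictly until it reaches $k$. We conclude that $k\in\{a,a+1\}$ and the functions are independent. Hence $V\perp J(z^i)$ for all $i$. Put $H_i=\R^{I_i}\cap J(z^i)^\perp$.

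Suppose $k=a+1$. Then $V$ is the orthogonal complement of the vectors $J(z^i)$. As $E$ contains no $e_j$, the classes cover all coordinates and $V=\bigoplus_iH_i$. Some class, say $I_1$, has at least two elements. In the identity $J(v)\perp U$, valid for $v$ in the relative interior of $T$, we can scale the $I_1$-part of $v$ separately. This gives $J(v)\cdot z^1=0$.

Suppose $k=a$. Then every $z^i$ lies in $U$, so $|I_i|\ge2$ and $J(v)\cdot z^1=0$ on $T$. By dimension, $V=\{v\in E:v\perp J(z^i)\text{ for all }i\}$. Since $c\cdot z^2=0$, the restriction of $c$ to $I_2$ is not proportional to $J(z^2)$, so $c$ does not vanish on $H_2$. Consequently, restriction to $I_1$ maps $V$ onto $H_1$.

In both cases, $J(y)\cdot z^1=0$ on a nonempty open subset of $H_1$. Differentiate twice at a point $y$ of this subset with support $I_1$. The nondegenerate quadratic form $\sum_{j\in I_1}z^1_j|y_j|^sy_j^{-1}\xi_j^2$ then vanishes on the hyperplane $H_1$, which forces $|I_1|=2$. Now \eqref{eq:pair} applies to $y$ and $z^1$, and one of these vectors lies in $E$.
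\end{proof}

\subsection{Regular Points of a Hyperplane}

Equation \eqref{eq:theta} now reads $\theta=\tau c$ for a scalar $\tau$. When $u$ and $v$ have full support, we write $t=u/v$, $\lambda=|t|^s$, and $\chi=\sgn t$. By \eqref{eq:lin}, $\chi$ takes both signs. The equation becomes
\begin{equation}\label{eq:E1}
J(v_j)\,t_j(1-\nu\lambda_j)=\tau c_j\qquad\text{for all }j.
\end{equation}
Its counterpart with $u$ and $v$ exchanged is
\begin{equation}\label{eq:E2}
J(v_j)(\lambda_j-\mu)=\sigma c_j\qquad\text{for all }j,\quad\text{where }\mu=\langle v,v\rangle_u/\|v\|^p.
\end{equation}

\begin{lemma}\label{lem:types}
At almost every regular point, one of the following holds.
\begin{enumerate}
\item[(a)] The vector $u$ is a multiple of some $e_i-e_j$ with $c_i=c_j$.
\item[(b)] We have $m=4$, and two coefficients are equal.
\item[(c)] We have $m=4$ and $p=3$, the vectors $u,v$ have full support, $\chi$ has two entries of each sign, $\chi u\in E\cap J(u)^\perp$, and $\chi v\notin E$.
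\item[(d)] The vectors $u,v$ have full support, the $t_j$ are distinct, and \eqref{eq:E1} and \eqref{eq:E2} hold with $\tau\sigma\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We discard null sets without further mention.

\textbf{Step 1: The case $\tau=0$.}
Let $I=\supp u$, so $|I|\ge2$. If $\nu=0$, then $v$ vanishes on $I$ and $\Id-L$ has rank at most $d-2$, a contradiction. So $v_j=\nu^{1/s}\chi_ju_j$ on $I$, with signs $\chi_j$ that are not all equal by \eqref{eq:lin}. Since $u\in E$, the vector $v$ lies in the hyperplane $H=\{\xi\in E:\sum_{j\in I}\chi_jc_j\xi_j=0\}$, one of finitely many. By Lemma~\ref{lem:regular}(ii), $u$ lies on a fixed line, and hence so does the restriction of $v$ to $I$. Differentiating, we see that the restriction of $H$ to $I$ has dimension at most one. That dimension is $m-2\ge2$ if $|I|=m$, and $|I|-1$ otherwise. Thus $|I|=2$, and \eqref{eq:pair} gives (a).

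\textbf{Step 2: The kernel of $L$ when $\tau\ne0$.}
Now $u$ has full support. Differentiate $\theta=\tau c$ in a direction $\xi\in\ker L$, and put $\delta=\dot\nu-\nu\dot\tau/\tau$. A coordinate with $v_j\ne0$ gives
\[
s\,\xi_j/v_j=\dot\tau/\tau+\delta\,|u_j/v_j|^s,
\]
and a coordinate with $v_j=0$ gives $\delta=0$. So if some $v_j$ vanished, we would have $\ker L=\R v$. This contradicts Lemma~\ref{lem:regular}(ii), because $d\ge3$. Hence $v$ has full support and $\ker L\subseteq\spn(v,\lambda v)$.

If $t_i=t_j$ with $i\ne j$, then \eqref{eq:E1} gives $x_i/x_j=v_i/v_j=(c_i/c_j)^{1/q}$, which holds only on a null set. So the $t_j$ are distinct, and $\lambda$ is not constant. If $\ker L=\R v$, then $x$ is also regular for $(T,S)$. In that case \eqref{eq:E2} holds, with $\sigma\ne0$ because $\lambda$ is not constant, and we have (d).

\textbf{Step 3: The case $\ker L=\spn(v,\lambda v)$.}
Choose $y\in\ker L$ with $\langle y,\cdot\rangle_v=\langle\lambda v,\cdot\rangle_u$ on $\ker L$. By double orthogonality, this equality holds on all of $E$. Thus $Q(\lambda)J(v)=\omega c$ for a monic quadratic $Q$ and a scalar $\omega$.

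If $\omega=0$, then $\lambda$ takes at most two values. As the $t_j$ are distinct, $m=4$ and each value is taken on a pair $\{i,j\}$ with $t_i=-t_j$. The restriction of $v$ to this pair lies in $\spn(v,\lambda v)\subseteq E$, so $|v_i/v_j|=c_j/c_i$. Equation \eqref{eq:E1} gives $|v_i/v_j|^q=c_i/c_j$. Hence (b) holds.

Suppose $\omega\ne0$. Then $c\cdot\lambda^2v=c\cdot Q(\lambda)v=\omega\sum_jc_j^2|v_j|^{-s}\ne0$. Differentiating $c\cdot\lambda v=0$ in the direction $\lambda v$ gives $(1-s)\,c\cdot\lambda^2v=0$. So $p=3$ and $\lambda=|t|$. By \eqref{eq:E1}, $\lambda_j$ is a root of
\[
\tau Q(z)-\chi_j\,\omega z(1-\nu z).
\]
If this polynomial vanished identically for one sign, then for the other sign it would be $\pm2\omega z(1-\nu z)$, which has no $\lambda_j$ as a root. Therefore each sign occurs at most twice, and $m=4$. Moreover, $\chi u=\lambda v\in\ker L\subseteq E\cap J(u)^\perp$. Finally, $\theta=\tau c$ gives $\chi v=\nu u+\tau c/|u|$, which is not in $E$. This is (c).
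\end{proof}

Equations \eqref{eq:E1} and \eqref{eq:E2} keep their form when $u$ and $v$ are separately multiplied by positive numbers. For points of type (d), we normalize $\|u\|=\|v\|=1$. Then $\mu=\sum_j|v_j|^p|t_j|^s$ and $\sum_j|v_j|^p|t_j|^p=1$. The power mean inequality and symmetry give
\begin{equation}\label{eq:mean}
\mu^{1/s}<1,\qquad\nu^{1/s}<1.
\end{equation}

\begin{lemma}\label{lem:curved}
At a point of type (d), we have $p<3$, and exactly one coordinate of $v$ differs in sign from all the others. If $m\ge5$, these points form a null set.
\end{lemma}

\begin{proof}
Put $\gamma=|s|$, $r_j=|t_j|\mu^{-1/s}$, and $\epsilon=(\mu\nu)^{\gamma/s}$, so that $0<\epsilon<1$. For nonzero constants $K,K'$, equations \eqref{eq:E1} and \eqref{eq:E2} give
\begin{equation}\label{eq:param}
J(v_j)=\frac{Kc_j}{r_j^s-1},\qquad t_j=K'\,\frac{r_j^\gamma-1}{1-\epsilon r_j^\gamma}.
\end{equation}
Thus the $r_j$ are distinct positive roots of an equation $\Lambda_\epsilon(r)=\kappa$ with $\kappa>0$, where, writing $\rho=r^\gamma$,
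\[
\Lambda_\epsilon(r)=\frac{r\,|1-\epsilon\rho|}{|\rho-1|},\qquad
\frac{r\Lambda_\epsilon'(r)}{\Lambda_\epsilon(r)}=1-\gamma\Big[\frac{\epsilon\rho}{1-\epsilon\rho}+\frac{\rho}{\rho-1}\Big].
\]
The bracket is negative for $\rho<1$ and for $\rho>1/\epsilon$, and each of these ranges contains exactly one root. By \eqref{eq:param}, the sign of $v_j$ depends only on whether $r_j<1$. Both signs occur since $v\in E$, which proves the claim about signs.

For $1<\rho<1/\epsilon$, the bracket exceeds 1, is strictly convex in $\rho$, tends to infinity at both ends, and increases with $\epsilon$. This range therefore contains at most three roots, and only one if $\gamma\ge1$. As $m\ge4$, we obtain $\gamma<1$ and $m\le5$.

It remains to treat $m=5$. The function $\Lambda_\epsilon$ has two critical points exactly when $\epsilon$ lies in an interval $(0,\epsilon_0)$. There are five roots exactly when, in addition, $\kappa$ lies strictly between the two critical values. These parameters form a connected open set $\Omega$, on which the roots are simple and hence analytic. Label the coordinates so that $r_1<\cdots<r_5$. With $w_j=c_j^{p/q}$, the condition $v\in E$ reads
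\begin{equation}\label{eq:five}
w_1|r_1^s-1|^{-1/q}=\sum_{j=2}^5w_j|r_j^s-1|^{-1/q}.
\end{equation}
By \eqref{eq:param}, the point $x$ is an analytic function of $(\epsilon,\kappa)$ and two scale factors. Since $d=4$, it suffices to show that \eqref{eq:five} holds only on a null subset of $\Omega$. Otherwise it holds on all of $\Omega$, by analyticity.

Fix a large $\kappa$ and let $\epsilon\to0$. Eventually $(\epsilon,\kappa)\in\Omega$, the roots $r_4,r_5$ tend to infinity, and $r_1,r_2,r_3$ tend to the three roots of $r=\kappa|r^\gamma-1|$. For these limiting roots, $|r^s-1|^{-1/q}=\kappa^{1/q}r^{-\beta}$, where $\beta=\min\{1,1/q\}$. As $\kappa\to\infty$, they satisfy
\[
r_{1,2}=1\mp\frac1{\gamma\kappa}+o(1/\kappa),\qquad r_3\sim\kappa^{1/(1-\gamma)}.
\]
Divide the limit of \eqref{eq:five} by $\kappa^{1/q}$. The terms with $j\ge3$ are $O(\kappa^{-1/(1-s^2)})$ if $s>0$ and $O(\kappa^{-1/q})$ if $s<0$. In both cases they are $o(1/\kappa)$. Hence
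\[
w_1-w_2+\frac{\beta(w_1+w_2)}{\gamma\kappa}=o(1/\kappa),
\]
which is impossible.
\end{proof}

\subsection{Nondictatorial Mechanisms}

We now allow arbitrary $c\ne0$. A zero coefficient or a repeated absolute value lets two agents share the decision.

\begin{mechanism}[Reflection Rule]\label{mech:reflection}
If $c_j=0$, let $R$ change the sign of coordinate $j$. If instead $c_i=\pm c_j$, let $R$ send $(x_i,x_j)$ to $\pm(x_j,x_i)$. Put $P=(\Id+R)/2$. On $E=c^\perp$, output $PA_1+(\Id-P)A_2$.
\end{mechanism}

\begin{theorem}\label{thm:main}
Let $1<p<\infty$, $p\ne2$, $m\ge4$, and $n\ge2$. The hyperplane $\{x\in\R^m:c\cdot x=b\}$ admits a nondictatorial, deterministic, unanimous strategyproof mechanism for $n$ agents if and only if some $c_j=0$ or $|c_i|=|c_j|$ for some $i\ne j$. If neither condition holds, every convex set whose affine hull is this hyperplane forces dictatorship.
\end{theorem}

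\begin{proof}
For sufficiency, translate the hyperplane to $E$. The map $R$ is an isometric involution of $E$ other than $\pm\Id$. So $P$ and $\Id-P$ are nonzero projections of norm one. If agent 1 reports $A_1'$, her error vector is $P(A_1-A_1')+(\Id-P)(A_1-A_2)$. Applying $\Id-P$ yields her truthful error vector and does not increase the norm. Agent 2 is symmetric. Thus Mechanism~\ref{mech:reflection} is strategyproof, and it is clearly unanimous and nondictatorial.

For necessity, let the $c_j$ be positive and distinct. By Theorem~\ref{thm:reduction}, we must rule out a nontrivial splitting. By Lemma~\ref{lem:low}, both of its cones have dimension at least $d-1$. Lemma~\ref{lem:regular}(iii) therefore applies to $(S,T)$ and to $(T,S)$, and regular points have positive measure. Types (a) and (b) cannot occur. By Lemmas~\ref{lem:types} and~\ref{lem:curved}, $m=4$, and either $p=3$ and almost all regular points have type (c), or $p<3$ and almost all have type (d).

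\textbf{Step 1: Exclude $p=3$.}
For type (c), the conditions $u,\chi u\in E$ say that $c_iu_i+c_ju_j=0$ on each pair where $\chi$ is constant. The condition $J(u)\cdot\chi u=0$ says that the two parts of $u$ have equal norms. So $u$ lies on one of finitely many lines. Hence $\partial T$ is covered by finitely many supporting planes, and $T$ is polyhedral. Also, $u$ determines $\chi$ up to sign. Indeed, the pairings $12|34$ and $13|24$ together would give $c_2u_2=c_3u_3$ and $|u_2|=|u_3|$.

Let $F=T\cap J(u)^\perp$, with $0\ne u\in S$, be any two-dimensional face. A dense set of points $v$ in its relative interior arise from points $u'+v$ of type (c). For these, $J(u')$ vanishes on $F$, so $u'$ is a multiple of $u$. Thus $u$ has full support and $F$ lies in two opposite closed orthants. As $F\setminus\{0\}$ is connected, it lies in one of them. We obtain a sign vector $\chi$ with
\begin{equation}\label{eq:face}
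\chi u\in E,\qquad\chi F\not\subseteq E,\qquad\chi uv\ge0\ \text{ for all }v\in F.
\end{equation}
The same conclusions hold for two-dimensional faces of $S$.

The face $F$ is pointed, so it has two edges. Let $v$ span one of them. The normal cone of $T$ at $v$ is two-dimensional. By Lemma~\ref{lem:cones}, $S\cap J(v)^\perp$ is then a two-dimensional face of $S$ containing $u$. Hence $v$ has full support, and $\chi'v\in E$ for a sign vector with $\chi'uv\ge0$. Necessarily $\chi'=\chi$. Both edges thus satisfy $\chi v\in E$, contradicting \eqref{eq:face}.

\textbf{Step 2: For $p<3$, no nonzero point of $\partial T$ has two zero coordinates.}
Suppose a unit vector $v^0\in\partial T$ has support $\{1,2\}$. Take normalized pairs $(u,v)$ of type (d) converging to some $(u^0,v^0)$. Since $c_1\ne c_2$, \eqref{eq:pair} shows that $u^0$ has support $\{3,4\}$. For $j=1,2$, put $b_j=c_j/J(v_j^0)$. Then $b_1b_2<0$ and $|b_1/b_2|=(c_1/c_2)^p\ne1$.

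Let $0<s<1$. By \eqref{eq:mean}, $\nu<1$. For $j=1,2$ we have $t_j\to0$, so \eqref{eq:E1} gives $t_j\sim\tau b_j$ and $\tau\to0$. Comparing with \eqref{eq:E2},
\[
|\tau|^s(|b_1|^s-|b_2|^s)\sim\lambda_1-\lambda_2\sim\sigma(b_1-b_2).
\]
Thus $|\sigma|/|\tau|^s$ has a finite positive limit. Exchanging $u$ and $v$ and using coordinates 3 and 4, so does $|\tau|/|\sigma|^s$. Then $|\tau|^{1-s^2}$ has a positive limit, contradicting $\tau\to0$.

Let $s<0$. Now $\mu,\nu>1$. Since $v_3\to0$ and $\lambda_3\to0$, coordinate 3 of \eqref{eq:E2} gives $\sigma/\mu\to0$. Coordinates 1 and 2 then give $\lambda_j/\mu\to1$, so $|t_1/t_2|\to1$. As $\nu\lambda_j\to\infty$ for $j=1,2$, equation \eqref{eq:E1} yields $|b_1/b_2|=1$, again a contradiction.

\textbf{Step 3: Exclude $p<3$.}
By Lemma~\ref{lem:curved}, $\partial T$ is covered by the eight closed orthants in which one sign differs from the other three. Any two of them differ in at least two signs. By Step 2, they cut the connected set $\partial T\setminus\{0\}$ into disjoint relatively closed parts, so $\partial T$ lies in a single orthant $O$. The connected set $E\setminus O$ misses $\partial T$. It cannot lie inside $T$, since its convex hull is $E$. Hence $T\subseteq O$. Likewise $S$ lies in an orthant.

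At a point of type (d), some coordinate has $u_jv_j>0$. That coordinate has the same weak sign throughout $S$ and $T$, and therefore throughout $S+T=E$. This is impossible.
\end{proof}

\subsection{Anonymous Mechanisms}

Mechanism~\ref{mech:reflection} gives agent 2 control of only one direction. With five or more nonzero coefficients and no zero ones, equal treatment of the agents is unattainable.

\begin{theorem}\label{thm:anon}
Let $1<p<\infty$, $p\ne2$, and $m\ge5$, and let all $c_j$ be nonzero. For every $n\ge2$, no convex set with direction space $c^\perp$ admits a deterministic, unanimous, anonymous strategyproof mechanism.
\end{theorem}

\begin{proof}
Take a counterexample $f$ with $n$ minimal, and apply Proposition~\ref{prop:blowup} to $f(A,B,\ldots,B)$. If $f(0,B,\ldots,B)=0$, then $f(B,0,\ldots,0)=0$ by Lemma~\ref{lem:basic} and anonymity. So $T\subseteq-S$ by \eqref{eq:normal}. Hence $S-S=E$, and $S$ has an interior point $y$.

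Suppose $n\ge3$. For reports in $E$, define
\[
f'(A_2,\ldots,A_n)=\lim_{k\to\infty}\ \lim_{r\downarrow0}\ f(-rky,rA_2,\ldots,rA_n)/r,
\]
with both limits taken along fixed ultrafilters. By \eqref{eq:limit}, the inner limit is zero when all $A_i=0$. By strategyproofness, changing a report from $0$ to $A_i$ increases the norm of the output by at most $2\|A_i\|$. So the limits are finite. They preserve strategyproofness and anonymity. Since $A+ky\in S$ for large $k$, \eqref{eq:limit} shows that $f'$ is unanimous. This contradicts minimality.

Thus $n=2$, and symmetry gives $T=-S$. This cone is full-dimensional, and it is pointed because $S\cap T=\{0\}$. By Lemmas~\ref{lem:types} and~\ref{lem:curved}, almost all regular points have type (a). By Lemma~\ref{lem:regular}(iii), $T$ is therefore defined in $E$ by inequalities $x_i\le x_j$ with $c_i=c_j$.

Let $v$ span an extreme ray of $T$. It satisfies $m-2$ independent equations $x_i=x_j$, so its coordinates take at most two values. By Lemma~\ref{lem:cones}, the convex set $S\cap J(v)^\perp$ is homeomorphic to the normal cone of $T$ at $v$, which has dimension $d-1$. It is thus a facet of $S=-T$. Hence $E\cap J(v)^\perp=E\cap J(e_i-e_j)^\perp$ for some $i\ne j$ with $c_i=c_j$. Then $v$ is a multiple of $e_i-e_j$, whose coordinates take three values, a contradiction.
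\end{proof}

The bound $m\ge5$ is sharp. For $c=(1,1,1,1)$, use the basis $(1,-1,0,0)$, $(0,0,1,-1)$, $(1,1,-1,-1)$. Every change of signs in this basis is an isometry, so the norm is nondecreasing in the absolute value of each coefficient. The median in this basis is therefore strategyproof, as well as anonymous and unanimous.

\section{Several Constraints}

Let $p\ne2$ and $3\le d<m$, and put $k=m-d$. The $d$-dimensional subspaces of $\R^m$ form a manifold of dimension $dk$. We show by counting dimensions that few of them can satisfy the second-order equations.

All sets below are definable in the real exponential field, which is o-minimal \cite{Wilkie}. For such sets, dimension is additive over fibers, does not increase under definable maps, and is unchanged by closure. A definable subset of a manifold is null exactly when it has smaller dimension \cite{vdD}.

We consider triples $(E,u,v)$ in which any three coordinate functionals are independent on $E$, and $u,v\in E$ are nonzero vectors whose supports cover all coordinates. On $M=\supp u\cap\supp v$, put
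\[
t_j=u_j/v_j,\qquad\lambda_j=|t_j|^s,\qquad g_j=J(v_j)u_j,\qquad h_j=J(u_j)v_j=\lambda_jg_j.
\]
We fix the signs of all coordinates of $u$ and $v$, as there are finitely many choices. Since $p\ne2$, either $(g_j,\lambda_j)$ or $(g_j,h_j)$ can then replace $(u_j,v_j)$ as smooth coordinates.

\begin{definition}[Curved and Flat Triples]
A triple is \emph{curved} if \eqref{eq:theta} holds and there are $0\ne w\in E$ and $\mu\in\R$ such that $u,v,w$ are pairwise doubly orthogonal and $\theta':=(|v|^s-\mu|u|^s)w\perp E$. It is \emph{flat} if $E=U\oplus V$, where $u\in U\subseteq\R^{\supp u}$, $v\in V\subseteq\R^{\supp v}$, and
\begin{equation}\label{eq:flat}
\sum_{j\in M}\frac{|v_j|^s}{v_j}\,\xi_j\eta_j^2=\sum_{j\in M}\frac{|u_j|^s}{u_j}\,\xi_j^2\eta_j=0\qquad(\xi\in U,\ \eta\in V).
\end{equation}
\end{definition}

\begin{lemma}\label{lem:count-curved}
Curved triples form a set of dimension less than $dk+d$.
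\end{lemma}

\begin{proof}
Equations \eqref{eq:lin} read $\sum g_j=\sum g_j\lambda_j=0$. If $M$ is empty or $\lambda$ is constant, the pairs $(u,v)$ have dimension at most $m$. The subspaces containing a given pair have dimension $(d-2)k$, and the total is at most $dk+d-k$.

Otherwise $\theta\ne0$, and the subspaces with $u,v\in E\subseteq\theta^\perp$ have dimension at most $(d-2)(k-1)$. Since $2m-3+(d-2)(k-1)=dk+d-1$, we may discard any family of pairs of dimension at most $2m-3$. The pairs have dimension at most $m+|M|-2$. So we may assume $|M|=m$, and we may discard any definable null set of vectors $\lambda$.

Label the coordinates so that $t_1>0>t_2$. We may assume that the $\lambda_j$ are distinct and that
\begin{equation}\label{eq:indep}
1,\ t,\ \lambda,\ t\lambda\quad\text{are linearly independent on the first four coordinates.}
\end{equation}
Indeed, their determinant is analytic in $\lambda$ and equals $\pm2(\lambda_3-1)(\lambda_4-1)(t_4-t_3)$ when $t_1=1$ and $t_2=-1$. By \eqref{eq:indep}, double orthogonality imposes four independent linear conditions on $w$. The line $\R w$ thus has at most $m-5$ parameters, and it determines $\mu>0$. The triples with $\theta,\theta'$ independent consequently have dimension at most
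\[
(2m-2)+(m-5)+(d-3)(k-2)=dk+d-1.
\]

Suppose instead that $\theta'$ is a multiple of $\theta$. Neither $w$ nor $w-u$ is supported on a single coordinate, since both are nonzero and orthogonal to $J(v)$. Hence $\theta'\ne0$, and after scaling $w$ we have $(1-\mu\lambda)w=(1-\nu\lambda)u$ with $\mu\ne\nu$. In particular, no $1-\mu\lambda_j$ vanishes. Put $z=g/(1-\mu\lambda)$ and $\omega_i=\sum_jz_jt_j\lambda_j^i$. Equations \eqref{eq:lin} and $\langle w,v\rangle_v=0$ give $z\in Z:=\{1,\lambda,\lambda^2\}^\perp$. Double orthogonality of $w$ and $u$ gives $\omega_0=\nu\omega_1$ and $\omega_1=\nu\omega_2$, so $\omega_0\omega_2=\omega_1^2$.

This last equation does not hold on all of $Z$. Take $0\ne z\in Z$ supported on the first four coordinates; all four entries are then nonzero. If the equation held, some $t(\alpha+\beta\lambda)$ with $(\alpha,\beta)\ne0$ would be orthogonal to $z$ and $z\lambda$ in $\R^4$. It would then lie in $\spn(1,\lambda)$, contrary to \eqref{eq:indep}. So $(\lambda,z,\mu)$ has at most $m+(m-4)+1=2m-3$ parameters. These determine the pair, which may therefore be discarded.
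\end{proof}

\begin{lemma}\label{lem:count-flat}
Flat triples form a set of dimension less than $dk+d$.
\end{lemma}

\begin{proof}
Fix $a=\dim U$ and $b=\dim V$. Put $a'=a-|\supp u\setminus M|$ and $b'=b-|\supp v\setminus M|$, so that $|M|=k+a'+b'$. Extend $u$ and $v$ to bases of $U$ and $V$, forming the columns of an $m\times d$ matrix. For $j\in M$, its $j$th row is $(u_j\alpha_j,v_j\beta_j)$, where $\alpha_j\in\R^a$ and $\beta_j\in\R^b$ have first entry 1. In every other row one block vanishes, so there are $md-2ab+ab'+ba'$ free entries. Regard $\alpha_j$ and $\beta_j$ as linear forms in disjoint sets of variables. Then \eqref{eq:flat} says that the polynomials
\[
F=\sum_{j\in M}g_j\alpha_j\beta_j^2,\qquad G=\sum_{j\in M}h_j\alpha_j^2\beta_j
\]
vanish. We claim that the differential of $(F,G)$ has rank greater than $ab'+ba'$. Granting this, the matrices have dimension less than $md-2ab$. Each triple comes from a family of matrices of dimension at least $a(a-1)+b(b-1)$, and subtracting gives the lemma.

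We prove the claim by a tangent-space computation, as in Terracini's lemma. Choose a maximal independent set among the $\alpha_j$ and another among the $\beta_j$. Their sizes satisfy $a_0\ge a'$ and $b_0\ge b'$. Let $D$ be the span of the squares of the chosen $\beta_j$. The image of the differential of $F$ contains
\[
\R^a\otimes D\qquad\text{and}\qquad\bigoplus_{\alpha_j\text{ chosen}}\alpha_j\otimes(\beta_j\R^b),
\]
of dimensions $ab_0$ and $ba_0$. On the hyperplane $\beta_j=0$, at least $b_0-1$ of the chosen squares remain independent, so $\dim(D\cap\beta_j\R^b)\le1$. The two spaces therefore meet in dimension at most $a_0$. The variables $h_j$ affect only $G$, and contribute a further rank $r=\dim\spn\{\alpha_j^2\beta_j\}\ge a_0$. The total rank is at least $ab_0+ba_0+r-a_0$.

If the claim fails, then $a_0=a'$, $b_0=b'$, and $r=a_0$. Every $\alpha_j^2\beta_j$ is then a combination of the $\alpha_i^2\beta_i$ with $\alpha_i$ chosen. Evaluating the forms $\beta$ at the first unit vector expresses $\alpha_j^2$ as the same combination of squares of independent forms. So only one term occurs, and $(\alpha_j,\beta_j)=(\alpha_i,\beta_i)$. Rows with the same pair lie in a plane, so there are at most two of them. Hence $|M|\le2a'$, and by symmetry $|M|\le2b'$. This contradicts $|M|=k+a'+b'$.
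\end{proof}

\begin{theorem}\label{thm:generic}
Let $1<p<\infty$, $p\ne2$, and $3\le d<m$. For all $d$-dimensional subspaces $E\subseteq\R^m$ outside a closed set of measure zero, every convex set with direction space $E$ forces dictatorship.
\end{theorem}

\begin{proof}
The subspaces on which three coordinate functionals are dependent form a closed null set, which we exclude. Suppose $E$ has a nontrivial splitting. We show that the sums $u+v$ over its curved and flat triples have positive measure.

If $\dim T<d$, take $U,V$ from Lemma~\ref{lem:cones}(iii). Choose $u\in U$ and $v$ in the relative interior of $T$, both of maximal support. Differentiating $J(v)\perp U$ and $J(u)\perp V$ twice gives \eqref{eq:flat}. The sums $u+v$ fill a nonempty open set.

If $\dim T=d$, regular points have positive measure. Suppose $L$ has an eigenvalue other than 0 and 1. On its eigenspace, $\langle\cdot,\cdot\rangle_u$ is positive definite. So that eigenspace contains $w\ne0$ with $\langle w,\cdot\rangle_v=\mu\langle w,\cdot\rangle_u$ there, and hence on $E$. The triple is then curved. Otherwise, take $U=\R u$ and $V=\ker L$. The second equation in \eqref{eq:flat} is $J(u)\perp V$. The first follows almost everywhere by differentiating \eqref{eq:theta} in a direction $\eta\in V$ and pairing with $\eta$. The triple is then flat.

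Thus the curved and flat triples over $E$ have dimension at least $d$. By Lemmas~\ref{lem:count-curved} and~\ref{lem:count-flat}, the subspaces with this property form a definable set of dimension less than $dk$. Its closure is null, and Theorem~\ref{thm:reduction} completes the proof.
\end{proof}

\section{Conclusion}

For $1<p<\infty$ with $p\ne2$, one linear constraint on at least four coordinates leaves only dictatorships among deterministic unanimous strategyproof mechanisms, unless a coefficient vanishes or two agree in absolute value. For several constraints, our result covers almost every subspace of dimension at least three but does not identify the exceptions. On hyperplanes, a nondictatorial mechanism exists only when a linear one does, and we do not know whether this holds on every subspace of $L_p$. Our arguments also leave open the endpoints $p=1$ and $p=\infty$, as well as randomized mechanisms.

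\end{document}
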